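\documentclass[runningheads,a4paper]{llncs}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}

\spnewtheorem{thm}{Theorem}{\bfseries}{\upshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\upshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\upshape}
\spnewtheorem{expl}[thm]{Example}{\bfseries}{\upshape}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\SAT}{\mathrm{SAT}_{\mathcal{K}}}

\begin{document}
\mainmatter
\title{A complexity dichotomy for set-satisfiability over a semialgebraic continuous t-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A complexity dichotomy for set-satisfiability}
\institute{}
\maketitle

\begin{abstract}
This paper determines the complexity of $\K$-satisfiability in the fuzzy logic BL$_{\triangle\sim}$, with $\sim$ interpreted as $1-x$, over each fixed continuous t-norm that is semialgebraic over the real algebraic numbers. Let $\K$ be a non-empty semialgebraic set of truth values that omits 0 or 1, and let $\kappa=g''/g'$, where $g$ runs over the additive generators of the components of the t-norm. The problem is NP-complete if $\kappa(x)+\kappa(1-x)=0$ wherever both terms are defined. Otherwise it is complete for the existential theory of the reals. If the t-norm has finitely many idempotents, there is such a dichotomy for any finite set of continuous semialgebraic connectives in place of $\sim$. The hardness result extends to t-norms definable in o-minimal expansions of the real field. The NP bound combines a linear tableau with estimates for linear forms in logarithms on algebraic groups. Beyond the o-minimal setting the problem can be undecidable, and we show that it is so for the ordinal sum of affine \L ukasiewicz components with endpoints $1-1/n$.
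\end{abstract}

\section{Introduction}
To ask whether some formulas of a many-valued logic can be true together, one must choose which truth values count. Given $\K\subseteq[0,1]$, a set of formulas is $\K$-satisfiable if some assignment gives each of them a value in $\K$ (see \cite{BKZ}). Ku\l acka \cite{Kul} built a tableau calculus for this notion in BL$_{\triangle\sim}$, the expansion of H\'ajek's logic BL \cite{Hajek} by the Baaz connective and the negation $1-x$. Its branches end in systems of real inequalities, which are in general non-linear. We ask, for one t-norm at a time, whether this non-linearity can be avoided.

Our formulas are built from atoms by $\bar0,\bar1,\&,\rightarrow,\wedge,\vee,\triangle$ and a finite set $\Con$ of further connectives. We interpret $\&$ by a continuous t-norm $\star$, $\rightarrow$ by its residuum $\Rightarrow$, and $\wedge,\vee$ by $\min,\max$. The connective $\triangle$ sends 1 to 1 and every other value to 0. Each member of $\Con$ is identified with a \emph{continuous} function $[0,1]^k\to[0,1]$, where $k\geq0$. The principal case is $\Con=\{\sim\}$, with ${\sim}x=1-x$. An assignment $V$ extends to an evaluation $V_\star$ of all formulas. For fixed $\star$, $\Con$ and $\K$ we study the following problem.
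\begin{quote}
$\SAT(\star,\Con)$: given a finite set $\Psi$ of formulas, is there a $V$ with $V_\star(\psi)\in\K$ for all $\psi\in\Psi$?
\end{quote}
We call $\K$ \emph{proper} if $\K\neq\emptyset$ and $\{0,1\}\not\subseteq\K$. For $\Con=\{\sim\}$ all other sets give trivial problems. Recall that $\ER$ is the class of problems reducible in polynomial time to the existential theory of the real field, and that $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$. Throughout, \emph{semialgebraic} means semialgebraic over the field $\A$ of real algebraic numbers.

In \cite{Kul} the t-norm is part of the model to be found, and it is built from affine copies of the \L ukasiewicz and Product t-norms. A general continuous t-norm is only isomorphic to such an ordinal sum, and the isomorphism need not preserve $1-x$ or $\K$. Isomorphic t-norms therefore have to be treated separately.

The main result is Theorem \ref{main}. Suppose that $\star$, $\Con$ and $\K$ are semialgebraic, that $\K$ is proper, and that either $\Con=\{\sim\}$ or $\star$ has finitely many idempotents. Then $\SAT(\star,\Con)$ is NP-complete if the connectives are \emph{flat}, which means piecewise affine in the coordinates given by the additive generators of $\star$. In every other case it is $\ER$-complete, and it is decidable which case occurs. If we only assume definability in an o-minimal expansion of the real field, the two conclusions become membership in NP/poly and $\ER$-hardness. For instance, with the negation $1-x$, the strict Hamacher, Frank, Dombi and Acz\'el--Alsina t-norms all give $\ER$-hard problems. So do the nilpotent Yager, Schweizer--Sklar and Sugeno--Weber t-norms, except for the \L ukasiewicz t-norm itself. Theorem \ref{undec} shows that some such definability assumption is needed, since there are explicit infinite sums of affine \L ukasiewicz components for which the problem is undecidable.

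Earlier work gives the following picture. Without additional connectives, satisfiability in \L ukasiewicz logic is NP-complete \cite{Mundici}, and the tautologies of each continuous t-norm are coNP-complete \cite{Han}. With an involutive negation, the logic depends on how the negation and the t-norm are placed relative to each other \cite{HS}. Semialgebraic connectives give decidable logics, while more complicated ones need not \cite{GKB}. Marchioni and Montagna \cite{MM} obtained PSPACE bounds by translation into \L$\Pi\frac12$, and showed that this logic has the complexity of the universal theory of the reals. That essentially settles the Product t-norm with $1-x$, where the \L ukasiewicz connectives are definable \cite{EGHN}. Linear tableaux go back to H\"ahnle \cite{Hahnle}; for a recent non-linear solver see \cite{Castro}. We know of no earlier classification of semialgebraic t-norms with $1-x$ by complexity.

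The closest work on our lower bound is that of Miltzow and Schmiermann \cite{MS}, who proved that addition and one curved equation give $\ER$-hardness. From them we take the idea of simulating multiplication by second-order terms; for first-order definability the corresponding phenomenon appears in \cite{MPP}. They work at a distinguished point, where the derivatives are rational, and use a constant to fix the scale. Our formulas may be unable to name any point near which a connective is curved. We overcome this by running the reduction in many windows at once, and by using monotonicity in place of error estimates. Our upper bound requires exact comparisons of transcendental numbers. Baker's method was used for a related purpose in \cite{ESY}, and we need its extension to commutative algebraic groups \cite{PW}.

Section 2 describes the generators and defines flatness. Section 3 constructs the linear tableau, and Section 4 gives examples. The dichotomy is proved in Section 5 and the undecidability result in Section 6. Section 7 lists open questions.

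\section{Decomposition theorem and generators}
The non-idempotent elements of a continuous t-norm form an open set. We call its maximal open intervals the \emph{components}. We use the decomposition theorem in the following form.

\begin{thm}(Decomposition theorem, see \cite{KMP})\label{dec}\\
Each component $U=(a,b)$ of a continuous t-norm $\star$ has a \emph{generator}, that is, a continuous strictly decreasing $g_U:[a,b]\to[0,\infty]$ with $g_U(b)=0$ and
$$x\star y=g_U^{-1}\bigl(\min\{g_U(x)+g_U(y),\ell_U\}\bigr)\qquad(x,y\in[a,b]),$$
where $\ell_U=g_U(a)$. It is unique up to a positive factor. If $x,y$ do not lie in the same component, then $x\star y=\min\{x,y\}$.
\end{thm}

\begin{defn}
The pair $(\star,\Con)$ is \emph{tame} if $\star$ and all members of $\Con$ are definable, with parameters, in one o-minimal expansion of the real field.
\end{defn}

Semialgebraic pairs are tame, and so are pairs definable with the exponential function \cite{Wilkie}. A tame t-norm has finitely many components. The unqualified word \emph{definable} refers to the o-minimal structure. We use the monotonicity theorem and $C^k$ cell decomposition, together with their uniformity in parameters \cite{vdD}. The generators need not be definable, but their derivatives are.

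\begin{lem}\label{gen}
Let $\star$ be tame. There is a finite set $E$ such that, for each component $U$, the generator $g_U$ is $C^3$ on $U\setminus E$ and $g_U'$ is negative and definable there. If $\star$ is semialgebraic, we can take $E\subseteq\A$ and scale $g_U$ so that $g_U'$ is semialgebraic, with a definition computable from one of $\star$.
\end{lem}
\begin{proof}
Fix $U=(a,b)$ and write $g=g_U$. On the open set $D=\{(x,y)\in U^2:x\star y>a\}$ we have $g(x\star y)=g(x)+g(y)$, so $\star$ is strictly increasing in each argument there. Let $\Omega$ consist of the points of $D$ near which $\star$ is $C^3$ with positive partial derivatives. By cell decomposition, $D\setminus\Omega$ has dimension at most 1. Hence it has an infinite fibre over only finitely many $x$. We put these points into $E$.

If $(x,y)\in\Omega$, the maps $x'\mapsto x'\star y$ and $y'\mapsto x\star y'$ are local diffeomorphisms. So $g$ is differentiable at $x$ iff it is differentiable at $x\star y$ iff it is differentiable at $y$. In that case $g'(x)=\rho(x,y)g'(y)$, where $\rho=(\partial_1\star)/(\partial_2\star)>0$.

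For any $x,x_0\in U\setminus E$ there is a $y$, close to $b$, with $(x,y),(x_0,y)\in\Omega$. Being monotone, $g$ is differentiable at some point of $U\setminus E$. It is therefore differentiable at all of them, and
\begin{equation}\label{eqg}
g'(x)=g'(x_0)\,\rho(x,y)/\rho(x_0,y)
\end{equation}
for all such $x,x_0,y$. Keeping $y$ fixed shows that $g'$ is $C^2$ near $x$. If $g'$ vanished at one point of $U\setminus E$, it would vanish at all of them, which is impossible. Finally, (\ref{eqg}) defines $g'$ from the parameters $x_0$ and $g'(x_0)$. In the semialgebraic case we choose $x_0$ rational and scale $g$ so that $g'(x_0)=-1$. \qed
\end{proof}

We fix $E$ and the generators as in Lemma \ref{gen}, and we call $g_U(x)$ the \emph{coordinate} of $x\in U$.

\begin{defn}(Flat and curved connectives)\label{flat}\\
A \emph{section} of $c\in\Con$ is a function $f$ obtained by fixing some arguments of $c$, possibly none. Suppose that $f$ maps an open box contained in a product of components $U_1\times\dots\times U_k$ into a component $W$. On that box we write $f$ in coordinates as
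$$\hat f\bigl(g_{U_1}(x_1),\dots,g_{U_k}(x_k)\bigr)=g_W\bigl(f(x_1,\dots,x_k)\bigr).$$
A tame pair $(\star,\Con)$ is \emph{curved} if some such $\hat f$ is $C^2$ and not affine. Otherwise it is \emph{flat}.
\end{defn}

Where $f$ is differentiable and its arguments and value avoid $E$, the chain rule gives
\begin{equation}\label{chain}
\frac{\partial\hat f}{\partial u_j}=\frac{g_W'(f(\bar x))}{g_{U_j}'(x_j)}\,\frac{\partial f}{\partial x_j}(\bar x).
\end{equation}
Higher derivatives are obtained by applying the operators $g_{U_j}'(x_j)^{-1}\partial/\partial x_j$. Thus the derivatives of $\hat f$ are definable functions of $\bar x$ and of the fixed arguments.

\begin{lem}\label{crit}
\begin{enumerate}
\item It is decidable whether a given semialgebraic pair $(\star,\Con)$ is flat.
\item Let $\star$ be tame, and put $\kappa(x)=g_U''(x)/g_U'(x)$ for each component $U$ and $x\in U\setminus E$. Then $(\star,\{\sim\})$ is flat iff $\kappa(x)+\kappa(1-x)=0$ whenever both terms are defined.
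\end{enumerate}
\end{lem}
\begin{proof}
On an open set where the Hessian of $\hat f$ is non-zero, $f$ is nowhere locally constant. So this set contains a point at which the arguments and the value of $f$ avoid $E$. Hence the pair is curved iff some section is $C^2$ near such a point and the Hessian of $\hat f$ is non-zero there. For a semialgebraic pair, (\ref{chain}) and Lemma \ref{gen} turn this into a first-order sentence about the real field, which is decidable by Tarski's theorem.

For $f(x)=1-x$, formula (\ref{chain}) gives $-g_W'(1-x)/g_U'(x)$. This is non-zero, and its logarithmic derivative with respect to $x$ is $-\kappa(1-x)-\kappa(x)$. \qed
\end{proof}

\section{A linear $\K$-tableau for flat connectives}
In this section $(\star,\Con)$ is tame and flat, $\K$ is a finite union of intervals (points included), and
\begin{equation}\tag{H}
\Con=\{\sim\},\quad\text{or}\quad\star\text{ has finitely many idempotents.}
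\end{equation}
By \emph{the semialgebraic case} we mean that $\star$, $\Con$ and $\K$ are all semialgebraic. In that case $\Lambda$ denotes the $\A$-vector space spanned by 1 and by the finite values $g_U(e)$ with $e\in\A$.

\begin{defn}(Pieces and linear relations)
\begin{enumerate}
\item Let $X$ consist of $0$, $1$, the points of $E$, the endpoints of the components and of $\K$, and the images of all these points under $x\mapsto1-x$. The \emph{pieces} are the points of $X$ and the open intervals between consecutive points of $X$.
\item Define $\gamma:[0,1]\to[0,\infty)$ by
$$\gamma(x)=\begin{cases}g_U(x)&\text{if $x$ lies in a component $U$,}\\ g_U(1-x)&\text{if $x$ is idempotent and $1-x$ lies in a component $U$,}\\ x&\text{if both $x$ and $1-x$ are idempotent.}\end{cases}$$
\item A subset of $\R^k$ is \emph{semilinear} if it is a finite Boolean combination of half-spaces $\sum_j\lambda_ju_j\leq\beta$. In the semialgebraic case we also require $\lambda_j\in\A$ and $\beta\in\Lambda$.
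\item A relation $R\subseteq[0,1]^k$ is \emph{linear} if, for all pieces $P_1,\dots,P_k$, the coordinatewise image of $R\cap(P_1\times\dots\times P_k)$ under $\gamma$ is semilinear.
\end{enumerate}
\end{defn}

On each open piece $\gamma$ is continuous and strictly monotone. The image of each piece is semilinear, and $\K$ is a union of pieces. Linear relations are closed under Boolean operations and, by Fourier--Motzkin elimination, under projections.

\begin{lem}\label{lin}
The graph of every connective is linear.
\end{lem}
\begin{proof}
The order is linear, and hence so are $\min$, $\max$ and $\triangle$. If $x,y$ lie in a component $U=(a,b)$, then $z=x\star y$ iff either $z\in U$ and $\gamma(z)=\gamma(x)+\gamma(y)$, or $z=a$ and $\gamma(x)+\gamma(y)\geq\ell_U$. Otherwise $x\star y=\min\{x,y\}$.

The value $x\Rightarrow y$ is 1 if $x\leq y$. If $x\in U=(a,b)$, $a\leq y<x$ and $g_U(y)<\infty$, it is the element of $U$ with coordinate $g_U(y)-g_U(x)$. In all other cases it is $y$. So the graphs of $\star$ and $\Rightarrow$ are linear, and it remains to treat $\Con$.

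We first note that, in the semialgebraic case, each affine map $\hat f$ arising below has coefficients of the required kind. Take a rational point $\bar x$ in the open set concerned. The slopes $\lambda_j$ are algebraic by (\ref{chain}), and the constant term is $g_W(f(\bar x))-\sum_j\lambda_jg_{U_j}(x_j)\in\Lambda$.

\emph{Case 1: $\Con=\{\sim\}$.} The negation maps each open piece $P$ onto an open piece $1-P$. If both lie in components, the negation is $C^2$ in coordinates, so it is affine by flatness. If exactly one lies in a component, then $\gamma(1-x)=\gamma(x)$ on $P$. If neither does, then $\gamma(1-x)=1-\gamma(x)$.

\emph{Case 2: $\star$ has finitely many idempotents.} Now every open piece lies in a component. Take $c\in\Con$ and choose a piece for each argument. Substituting the one-point pieces leaves a section $f$ on a product $B$ of open pieces. If no argument is left, there is nothing to prove.

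Decompose $B$ into cells so that $f$ is $C^2$ on each open cell $C$ and maps it into one piece. If that piece is a point, let $f_C$ be the corresponding constant function on $B$. Otherwise the piece lies in a component $W$. By flatness and the connectedness of $C$, the map $\hat f$ agrees on $\gamma(C)$ with an affine map $L$. We then put
$$f_C(\bar x)=g_W^{-1}\bigl(\min\{\max\{L(\gamma(\bar x)),0\},\ell_W\}\bigr)\qquad(\bar x\in B).$$
In both cases $f_C$ is continuous on $B$, has a linear graph and agrees with $f$ on $C$. There are finitely many open cells and their union is dense. By continuity, $f$ therefore agrees with some $f_C$ at each point of $B$.

Partition $\gamma(B)$ into finitely many convex semilinear sets, on each of which any two functions $f_C$ agree everywhere or nowhere. On such a convex set, the sets $\{f=f_C\}$ form a finite relatively closed cover, and any two of them are equal or disjoint. By connectedness, $f$ coincides there with a single $f_C$. So the graph of $f$ is linear. \qed
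\end{proof}

For every connective and every choice of pieces for its arguments and value, we write the corresponding semilinear set as a finite disjunction of systems of strict and weak linear inequalities. This finite table is fixed once and for all.

\begin{defn}(Linear $\K$-tableau)\label{tab}\\
Let $\Psi$ be a finite set of formulas, and take a real variable $u_\theta$ for each subformula $\theta$ of a member of $\Psi$. The \emph{linear $\K$-tableau} for $\Psi$ starts from the empty system. It treats the subformulas in order of increasing length, by the following rules.
\begin{description}
\item[Piece Rule.] Branch over the pieces $P_\theta$, allowing only those contained in $\K$ if $\theta\in\Psi$. Add the inequalities saying that $u_\theta\in\gamma(P_\theta)$.
\item[Connective Rule.] If $\theta=c(\theta_1,\dots,\theta_k)$, branch over the systems listed for $c$ and $P_{\theta_1},\dots,P_{\theta_k},P_\theta$. Add the chosen system in the variables $u_{\theta_1},\dots,u_{\theta_k},u_\theta$. If none is listed, add $0<0$.
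\end{description}
A completed branch is \emph{open} if its inequalities have a common real solution.
\end{defn}

\begin{lem}\label{sound}
$\Psi$ is $\K$-satisfiable over $(\star,\Con)$ iff its linear $\K$-tableau has an open branch.
\end{lem}
\begin{proof}
Given a satisfying $V$, choose the pieces $P_\theta\ni V_\star(\theta)$, and systems satisfied by $u_\theta=\gamma(V_\star(\theta))$. Conversely, a solution of a branch determines unique $x_\theta\in P_\theta$ with $\gamma(x_\theta)=u_\theta$. Put $V(p)=x_p$ for the atoms $p$. By induction $V_\star(\theta)=x_\theta$, and this value lies in $\K$ when $\theta\in\Psi$. \qed
\end{proof}

\section{Examples}
In the first four examples $\Con=\{\sim\}$. For the named families of t-norms see \cite{KMP}.

\begin{expl}
Consider a finite ordinal sum of affine \L ukasiewicz and Product components, as constructed in \cite{Kul}. We have $\kappa=0$ on a \L ukasiewicz component, and $\kappa(x)=-1/(x-a)<0$ on a Product component $(a,b)$. So the sum is curved iff $1-x$ is non-idempotent for some $x$ in a Product component.
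\end{expl}

\begin{expl}
Every tame strict t-norm is curved. Indeed, in coordinates the negation is a decreasing bijection of $(0,\infty)$. Flatness would make it affine, and hence bounded, on some interval $(0,\varepsilon)$. This covers the Product t-norm and the strict members of the Hamacher, Frank, Dombi, Acz\'el--Alsina and Schweizer--Sklar families.
\end{expl}

\begin{expl}
For three nilpotent families we have the following values.
$$\begin{array}{l@{\qquad}l@{\qquad}l}
\text{family}&g(x)&\kappa(x)\\ \hline
\text{Yager, }p>0&(1-x)^p&(1-p)/(1-x)\\
\text{Schweizer--Sklar, }p>0&1-x^p&(p-1)/x\\
\text{Sugeno--Weber, }p>-1,\ p\neq0&1-\log(1+px)/\log(1+p)&-p/(1+px)
\end{array}$$
All are curved, except for $p=1$ in the first two rows, which is the \L ukasiewicz t-norm. For rational $p$ these t-norms are semialgebraic.
\end{expl}

\begin{expl}\label{trans}
Let $\star$ have a single affine Product component $(\frac12,1)$, and let $\K=\{\frac23,\frac34\}$. This pair is flat. With $g(x)=-\log(2x-1)$, the points of $\K$ have coordinates $\log3$ and $\log2$. By repeated doubling, a short set of formulas can express $2^m<3^n$ for $m,n$ given in binary. So an NP algorithm must certify such inequalities. Elliptic integrals occur as well. The generator $\int_x^1(1-(2t-1)^4)^{-1/2}dt$ gives a flat t-norm, which is semialgebraic by Euler's addition formula.
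\end{expl}

\begin{expl}
Let $\star$ be the \L ukasiewicz t-norm and let $(\star,\Con)$ be tame. By Definition \ref{flat} and Lemma \ref{lin}, the pair is flat iff every member of $\Con$ is piecewise affine in the ordinary sense.
\end{expl}

\section{The complexity of $\K$-satisfiability}

\subsection{Certifying an open branch}
We need the following weak form of a theorem of Philippon and Waldschmidt \cite{PW}. A sharper bound is in \cite{HK}.

\begin{thm}\label{pw}
Let $G$ be a connected commutative algebraic group over a number field $\F\subset\mathbb{C}$, and fix an $\F$-basis of its Lie algebra. Let $w=(w_1,\dots,w_d)\in\mathrm{Lie}\,G(\mathbb{C})$ satisfy $\exp_Gw\in G(\F)$. There is a constant $C$ with the following property. If $h\geq2$ and $\beta_0,\dots,\beta_d\in\F$ have logarithmic height at most $h$, then $\beta_0+\sum_j\beta_jw_j$ is either 0 or at least $\exp(-h^C)$ in absolute value.
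\end{thm}

\begin{lem}\label{sign}
Let $\star$ be semialgebraic. Fix $\pi_1,\dots,\pi_k\in\Lambda$ and a number field $\F\subset\R$. The sign of $\alpha_0+\sum_j\alpha_j\pi_j$ is computable in polynomial time from $\alpha_0,\dots,\alpha_k\in\F$, given by their rational coordinates in a fixed basis.
\end{lem}
\begin{proof}
Call a number \emph{basic} if it has the form $\int_0^ry(t)\,dt$, where $0<r\in\A$ and $y\in\A[[t]]$ is algebraic over $\A(t)$ with radius of convergence greater than $2r$.

A finite value $g_U(e)$, with $e\in\A$ and $U=(a,b)$, is the convergent integral of the semialgebraic function $-g_U'$ over $[e,b]$. The integrand is analytic except at finitely many algebraic points. On either side of such a point $x_0$, Puiseux's theorem gives a substitution $x=x_0\pm t^q$ that turns $g_U'(x)\,dx$ into $y(t)\,dt$, where $y$ is a convergent algebraic Laurent series. Since the integral converges, $y$ has no negative powers. On the compact intervals that remain, the radius of convergence is bounded below, and we subdivide at algebraic points. Thus $g_U(e)$ is a finite sum of basic numbers. After enlarging $\F$ and the list of the $\pi_j$, we may assume that each $\pi_j$ is basic.

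The coefficients of an algebraic power series satisfy a linear recurrence with polynomial coefficients. So the first $n$ of them can be computed exactly in time polynomial in $n$. The series for $\pi_j$ converges geometrically, and hence $\pi_j$ can be computed to $n$ bits in polynomial time.

Next, the path $t\mapsto(t,y(t))$, $0\leq t\leq r$, lifts to the smooth projective model $Y$ of an irreducible plane curve over $\overline{\mathbb{Q}}$. Its endpoints $Q_0,Q_1$ are algebraic. The differential $\omega=y\,dt$ has no pole on the path, because $y$ and $t$ are finite there. Let $J$ be the generalised Jacobian of $Y$ whose modulus is the polar divisor of $\omega$, and let $\iota$ be the canonical map into $J$, defined away from the poles. Then $\omega=\iota^*\omega_0$ for an invariant differential $\omega_0$ on $J$, and all these objects are defined over $\overline{\mathbb{Q}}$ \cite[Ch.~V]{Serre}. Lifting the image of the path through the exponential map gives $w\in\mathrm{Lie}\,J(\mathbb{C})$ with
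$$\exp_Jw=\iota(Q_1)-\iota(Q_0)\qquad\text{and}\qquad\pi_j=\omega_0(w).$$

Now apply Theorem \ref{pw} to the product of these $k$ groups, over a fixed number field containing $\F$ and all the data. For an input of length $n\geq2$, the number $\alpha_0+\sum_j\alpha_j\pi_j$ is either 0 or at least $2^{-n^C}$ in absolute value, where $C$ is a constant. Computing it with error less than a third of this bound determines its sign. \qed
\end{proof}

\begin{thm}\label{upper}
Let $(\star,\Con)$ be tame and flat and satisfy (H), and let $\K$ be a finite union of intervals. Then $\SAT(\star,\Con)$ is in NP/poly. In the semialgebraic case it is in NP.
\end{thm}
\begin{proof}
By Lemma \ref{sound}, it is enough to guess a branch and certify that it is open. A branch is a system $A\bar u\leq\bar b$, $A'\bar u<\bar b'$ with linearly many inequalities, and it implies $\bar u\geq0$. Its coefficients come from a fixed finite list $\bar\lambda$, and its constant terms come from a fixed finite list $\bar\beta$. Consider the polyhedron
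$$A\bar u\leq\bar b,\qquad A'\bar u+\varepsilon\mathbf{1}\leq\bar b',\qquad\bar u\geq0,\qquad0\leq\varepsilon\leq1.$$
It contains no line and $\varepsilon$ is bounded on it. So the branch is open iff the polyhedron has a vertex with $\varepsilon>0$.

We guess a square subsystem defining this vertex and solve it by Cramer's rule, treating $\bar\lambda,\bar\beta$ as indeterminates. Their number is fixed, so the determinants have polynomial size and can be computed in polynomial time by a division-free algorithm \cite{Berk}. We must check that the subsystem is non-singular, that its solution satisfies all the inequalities, and that $\varepsilon>0$. These checks need only the signs at $(\bar\lambda,\bar\beta)$ of polynomially many integer polynomials, each of degree at most 1 in $\bar\beta$.

The sign of a densely written integer polynomial at a fixed real tuple is computable in P/poly. This is a case of Koiran's theorem that the Boolean part of weak polynomial time over the reals is P/poly \cite{Koiran}, and it gives the first claim. In the semialgebraic case, $\bar\lambda$ lies in a fixed real number field and $\bar\beta$ lies in $\Lambda$. Lemma \ref{sign} then computes the signs in polynomial time. \qed
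\end{proof}

\subsection{Curved connectives}
By an \emph{existential} formula we mean an existential first-order formula, without parameters, about $[0,1]$ with its order and the operations interpreting the connectives. The next two lemmas hold for all continuous t-norms.

\begin{lem}\label{red}
For proper $\K$, the truth of existential sentences reduces in polynomial time to $\SAT(\star,\Con)$, even with $\Psi$ a singleton. In particular this problem is NP-hard.
\end{lem}
\begin{proof}
Translate the quantifier-free part by replacing $s\leq t$ with $\triangle(s\rightarrow t)$ and negation with $(\cdot)\rightarrow\bar0$, and by keeping $\wedge$ and $\vee$. The resulting formula $\chi$ takes only the values 0 and 1, and it can take the value 1 iff the sentence is true. Let $q$ be a new atom. If $0\notin\K$, output $\chi\wedge q$. Otherwise $1\notin\K$, and we output $(\chi\rightarrow\bar0)\vee q$. Classical satisfiability is expressed by existential sentences with atomic formulas $1\leq x$. \qed
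\end{proof}

\begin{lem}\label{def}
\begin{enumerate}
\item If $\star$ has finitely many components, each of them is existentially definable.
\item Let $U$ be an existentially definable component. Every Boolean combination of inequalities $\sum_jn_jg_U(x_j)\leq0$, with $n_j\in\mathbb{Z}$, defines an existentially definable relation on $U$.
\end{enumerate}
\end{lem}
\begin{proof}
1. Non-idempotent elements $x<y$ lie in different components iff $x\star y=x$. Suppose that there are $r$ components. Then $x$ lies in the $i$th one iff there are non-idempotent $x_1<\dots<x_r$ with $x_i=x$ and $x_j\star x_{j+1}=x_j$ for all $j<r$.

2. It suffices to define each of the three possible signs of one sum. Take an integer $M>\sum_j|n_j|$. There is a unique $\xi_j\in U$ whose $M$th $\star$-power is $x_j$, and it has coordinate $g_U(x_j)/M$. Let $p$ be the $\star$-product of the powers $\xi_j^{n_j}$ with $n_j>0$, and let $q$ be that of the powers $\xi_j^{-n_j}$ with $n_j<0$. An empty product is 1. By the choice of $M$, neither product is truncated at $\ell_U$. So the sum is negative, zero or positive according as $p>q$, $p=q$ or $p<q$. \qed
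\end{proof}

\begin{thm}\label{lower}
If $(\star,\Con)$ is tame and curved and $\K$ is proper, then $\SAT(\star,\Con)$ is $\ER$-hard.
\end{thm}
\begin{proof}
We reduce from the realisability of simple order types, which is $\ER$-complete (\cite{Mnev}, \cite{Shor}; see \cite{Mat}). An instance prescribes a non-zero orientation for every triple of $n$ unknown points $(s_i,t_i)$ in the plane. The orientation of the triple $i,j,k$ is the sign of $s_it_j+s_jt_k+s_kt_i-s_jt_i-s_kt_j-s_it_k$. So an instance is a system of inequalities
\begin{equation}\label{ot}
\sum_{(i,j)\in I}s_it_j<\sum_{(i,j)\in I'}s_it_j,\qquad|I|=|I'|=3.
\end{equation}
By translation and scaling, a solvable instance has a solution with all $s_i,t_i\in(0,1)$. By Lemma \ref{red}, it is enough to construct an equivalent existential sentence.

\smallskip\noindent\emph{Step 1: a term with a non-zero mixed derivative.} Some section $f$ of some $c\in\Con$ has a non-zero second derivative in coordinates. If this derivative is mixed, let $F(x,y,\bar z)$ be $c$ with $x,y$ in the two positions concerned. Otherwise let $F(x,y,\bar z)$ be $c$ with $x\star y$ in the one position concerned. In both cases $\bar z$ fills the remaining positions. We obtain components $U,U',W$, and for each $\bar z$ we write
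$$\hat F(u,v)=g_W\bigl(F(g_U^{-1}(u),g_{U'}^{-1}(v),\bar z)\bigr)$$
wherever the value of $F$ lies in $W$. For some $\bar z^*$, the function $\hat F$ is $C^2$ near a point $(u^*,v^*)$, and $\hat F_{uv}(u^*,v^*)\neq0$. In the second case this holds because $\hat F(u,v)=\hat f(\dots,u+v,\dots)$ near a suitable point.

\smallskip\noindent\emph{Step 2: a uniform decomposition.} Call a set an \emph{arc} if it is a point, a vertical segment or the graph of a weakly monotone function. There is an $N\geq1$ such that, for every $\bar z$, the rectangle $U\times U'$ is partitioned into at most $N$ arcs and some open cells, each of one of the following kinds.
\begin{enumerate}
\item[(a)] $F$ takes no value in $W$ on the cell.
\item[(b)] $F$ maps the cell into $W$, the function $\hat F$ is $C^3$ there, and each of $\hat F_{uv},\hat F_{uuv},\hat F_{uvv}$ has constant sign, possibly zero.
\end{enumerate}
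To see this, take a $C^3$ cell decomposition for $F$ in the variables $(\bar z,x,y)$. Choose it compatible with the conditions $x\in U$, $y\in U'$ and $F\in W$, and with $x=e$, $y=e$ and $F=e$ for each $e\in E$. Refine it by the signs of the three derivatives, which are definable by (\ref{chain}). On an open fibre where $F=e\in W$, the function $\hat F$ is constant, so (b) holds. The fibres over $\bar z$ are bounded in number, and each one-dimensional fibre splits into a bounded number of arcs by the monotonicity theorem. Arcs remain arcs in coordinates.

\smallskip\noindent\emph{Step 3: the sentence.} Put $m=2N$. The sentence asserts that there are values $\bar z$, elements of $U$ with coordinates $u_0<\dots<u_{3m-1}$ and $s_1,\dots,s_n$, and elements of $U'$ with coordinates $v_0<\dots<v_{3m-1}$ and $t_1,\dots,t_n$, satisfying three conditions. To state them, call the rectangles $R=[u_k,u_{k+1}]\times[v_l,v_{l+1}]$ \emph{windows}, and put
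$$D_R(i,j)=\hat F(u_k+s_i,v_l+t_j)-\hat F(u_k+s_i,v_l)-\hat F(u_k,v_l+t_j)+\hat F(u_k,v_l).$$
The conditions are as follows.
\begin{enumerate}
\item[(i)] $u_k+s_i\leq u_{k+1}$ and $v_l+t_j\leq v_{l+1}$ for all $i,j$ and all $k,l<3m-1$.
\item[(ii)] All values of $F$ that occur in the expressions $D_R(i,j)$ lie in $W$.
\item[(iii)] For every inequality (\ref{ot}) and every ordered pair of windows $R,R'$,
$$\sum_{(i,j)\in I}|D_R(i,j)|<\sum_{(i,j)\in I'}|D_{R'}(i,j)|.$$
\end{enumerate}
By (i), the numbers $u_k+s_i$ and $v_l+t_j$ are the coordinates of $\star$-products of the quantified elements. Each instance of (iii) is one fixed Boolean combination of integer linear inequalities in the coordinates of 24 elements of $W$. Since $m$ is constant, Lemma \ref{def} gives an existential sentence computable in polynomial time.

If (i) holds and $\hat F$ is $C^2$ on a neighbourhood of $R$, the mean value theorem gives
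\begin{equation}\label{mvt}
D_R(i,j)=s_it_j\hat F_{uv}(\xi)\quad\text{for some }\xi\in R.
\end{equation}

\smallskip\noindent\emph{Step 4: a solvable instance gives a true sentence.} Let $s_i^*,t_j^*\in(0,1)$ solve the instance. For small $\varepsilon>0$ put
$$\bar z=\bar z^*,\quad u_k=u^*+k\varepsilon,\quad v_l=v^*+l\varepsilon,\quad s_i=\varepsilon s_i^*,\quad t_j=\varepsilon t_j^*.$$
Then (i) and (ii) hold. By (\ref{mvt}), $\varepsilon^{-2}|D_R(i,j)|$ tends to $s_i^*t_j^*|\hat F_{uv}(u^*,v^*)|$ as $\varepsilon\to0$, for every window. The inequalities (\ref{ot}) are strict, so (iii) holds when $\varepsilon$ is small enough.

\smallskip\noindent\emph{Step 5: a true sentence gives a solvable instance.} Take any witnesses, and consider the $m^2$ blocks
$$[u_{3p},u_{3p+2}]\times[v_{3q},v_{3q+2}],\qquad0\leq p,q<m.$$
The indices $(p,q)$ of the blocks met by one arc form a chain in the product order, possibly after reversing the order of $q$. So an arc meets at most $2m-1$ blocks. Since $N(2m-1)<m^2$, some block meets none of the arcs for the witness $\bar z$. Being connected, this block lies in a single open cell, which is of kind (b) by (ii).

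On this block $|\hat F_{uv}|$ is monotone in $u$ and monotone in $v$, in directions that are the same throughout the block. The block consists of four windows with a common corner. Let $\lambda$ be the value of $|\hat F_{uv}|$ at that corner. Then $|\hat F_{uv}|\geq\lambda$ on one of the four windows, say $R$, and $|\hat F_{uv}|\leq\lambda$ on the opposite window $R'$. By (\ref{mvt}) and (iii),
$$\lambda\sum_{I}s_it_j\leq\sum_{I}|D_R(i,j)|<\sum_{I'}|D_{R'}(i,j)|\leq\lambda\sum_{I'}s_it_j$$
for every inequality of the instance. This forces $\lambda>0$, so the numbers $s_i,t_j$ satisfy (\ref{ot}). \qed
\end{proof}

\subsection{The dichotomy}
\begin{thm}\label{main}
Let $\star$ be a continuous t-norm and $\Con$ a finite set of continuous connectives. Suppose that $\Con=\{\sim\}$ or that $\star$ has finitely many idempotents. Let $\K$ be proper.
\begin{enumerate}
\item Suppose that $\star$, $\Con$ and $\K$ are semialgebraic. Then $\SAT(\star,\Con)$ is NP-complete if $(\star,\Con)$ is flat, and $\ER$-complete if it is curved. It is decidable which case occurs.
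\item Suppose that $(\star,\Con)$ is tame and $\K$ is a finite union of intervals. Then $\SAT(\star,\Con)$ is NP-hard and in NP/poly if $(\star,\Con)$ is flat, and $\ER$-hard if it is curved.
\end{enumerate}
For $\Con=\{\sim\}$, flatness means that $\kappa(x)+\kappa(1-x)=0$ wherever both terms are defined.
\end{thm}
\begin{proof}
In the semialgebraic case the problem is in $\ER$. Indeed, we can introduce a real variable for each subformula and write down the fixed definitions of the connectives and of $\K$. Everything else follows from Lemmas \ref{crit} and \ref{red} and Theorems \ref{upper} and \ref{lower}. \qed
\end{proof}

Taking $\K=[0,1)$ and a single formula, we see that for the pairs in part 1 the set of tautologies is coNP-complete in the flat case and co-$\ER$-complete in the curved case.

\section{Infinite ordinal sums}
An ordinal sum with infinitely many components is not tame. We show that $\K$-satisfiability can then be undecidable, even though $\kappa=0$ on every component. The curvature now comes from the sequence of endpoints.

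\begin{thm}\label{undec}
Let $d:[0,\infty)\to(0,1]$ be semialgebraic and strictly decreasing, with $d(0)=1$ and limit 0 at infinity, for instance $d(t)=1/(t+1)$. Let $\star$ be the ordinal sum of affine \L ukasiewicz components on the intervals $[1-d(n),1-d(n+1)]$, $n\geq0$. Then $\SAT(\star,\{\sim\})$ is undecidable for every proper $\K$, and the BL$_{\triangle\sim}$ tautologies of $\star$ are not recursively enumerable.
\end{thm}
\begin{proof}
We reduce from the solvability in $\mathbb{N}$ of systems of equations $x=1$, $x+y=z$ and $xy=z$. This problem is complete for the recursively enumerable sets \cite{Mati}.

\smallskip\noindent\emph{Step 1: defining the sequence.} The first component $U=(0,b)$ is defined by $x>0$ and $(x\Rightarrow0)>0$. Its generator is $g(x)=b-x$, and $b/2$ is its only element with $x=(x\Rightarrow0)$. We have $x=2g(b/2)-g(x)$. So Lemma \ref{def} allows us to express homogeneous integer linear inequalities between the elements of $U$ themselves.

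Fix a large $n_0$, with $d(n_0)<b$, and represent each integer $n\geq n_0$ by $d(n)\in U$. An element $p\in U$ is such a representative iff $a=1-p$ is idempotent and has at least $n_0$ idempotents below it. If $p=d(n)$, the only $x>a$ with $x=(x\Rightarrow a)$ is the midpoint of the component starting at $a$. Then $d(n+1)$ is the element $q$ with $p+q=2(1-x)$. Thus existential formulas can quantify over integers $n\geq n_0$, and can use their order, their successor function and homogeneous integer linear inequalities between values of $d$.

\smallskip\noindent\emph{Step 2: short intervals.} The Puiseux expansion of $d$ at infinity gives an $\alpha>0$ such that $(-1)^kd^{(k)}(t)$ is asymptotic to a positive multiple of $t^{-\alpha-k}$, for each $k\geq0$. Put $d_0=d$ and $d_{k+1}(n)=d_k(n)-d_k(n+1)$. Then $d_k(n)=\Theta(n^{-\alpha-k})$. Choose integers $j,k\geq0$ such that
$$\theta=\frac{\alpha}{\alpha+j}\leq\frac14,\qquad\eta=\alpha+1-\theta(\alpha+k)\in(0,\theta].$$
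This is possible because the expression for $\eta$ exceeds 1 at $k=0$ and decreases in steps of $\theta$. Call $[n,n+L]$ \emph{short} if $n\geq n_0$, $L\geq2$, and there is an $m\geq n_0$ with
$$d_j(m)\leq d(n)\qquad\text{and}\qquad d(n)-d(n+L)\leq d_k(m).$$
By Step 1 this is an existential condition on the two endpoints. The implied constants below do not depend on $n_0$, once $n_0$ is large enough.

For a short interval, the first inequality gives $m=\Omega(n^\theta)$. The second then gives $d(n)-d(n+L)=O(n^{\eta-\alpha-1})$. As $d(n)-d(2n)=\Theta(n^{-\alpha})$, we have $L<n$. The mean value theorem now gives $L=O(n^\eta)=O(n^{1/4})$.

Conversely, fix $L\geq2$ and take $m=\lceil Cn^\theta\rceil$ for a large constant $C$. The first inequality holds for large $n$. So does the second, because $d_k(m)=\Theta(n^{\eta-\alpha-1})$ and $\eta>0$. Hence $[n,n+L]$ is short for all large $n$.

\smallskip\noindent\emph{Step 3: arithmetic in a short interval.} Let $[n,n+L]$ be short. For integers $x,y\geq0$ with $x+y\leq L$, put
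$$\delta(x)=d(n)-d(n+x),\qquad\mu(x,y)=\delta(x)+\delta(y)-\delta(x+y).$$
On this interval $d'$ and $d''$ vary by a factor $1+O(L/n)$. Since $L=O(n^{1/4})$, the mean value theorem gives
$$\delta(x)=|d'(n)|\bigl(x+O(n^{-1/2})\bigr),\qquad\mu(x,y)=d''(n)\bigl(xy+O(n^{-1/4})\bigr).$$
We choose $n_0$ so large that both error terms are below $\frac1{10}$ in absolute value. Then, whenever the terms are defined,
\begin{align*}
x+y=z&\iff2\,|\delta(x)+\delta(y)-\delta(z)|<\delta(1),\\
xy=z&\iff2\,|\mu(x,y)-\mu(z,1)|<\mu(1,1).
\end{align*}

Given a system of equations, add unknowns for $x+y$ and $z+1$, with their defining equations, for each equation $xy=z$. Write a sentence asserting that there is a short interval $[n,n+L]$, containing an integer $n+x$ for each unknown $x$, such that all the equations hold. Here $x=1$ is expressed by the successor function, and the other equations by the two tests above. The sentence is existential. Since short intervals can be arbitrarily long, it is true iff the system is solvable.

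Lemma \ref{red} now gives undecidability. In the notation of its proof, the system is unsolvable iff $\chi\rightarrow\bar0$ is a tautology, which gives the second claim. \qed
\end{proof}

Without $\triangle$ and $\sim$, the tautologies of these t-norms are exactly the theorems of BL \cite{AM}. The t-norms are also all isomorphic to the sum with endpoints $1-2^{-n}$. That sum is definable in the real field with a predicate for the powers of two, so by \cite{vdD2} its $\K$-satisfiability problem with $\sim$ is decidable for every semialgebraic $\K$.

\section{Conclusion and further research}
For a semialgebraic continuous t-norm with the negation $1-x$, and a proper semialgebraic $\K$, one differential identity determines the complexity of $\K$-satisfiability. If it holds, a linear tableau suffices and its open branches have polynomial certificates. If it fails, no calculus can provide such certificates unless $\mathrm{NP}=\ER$. This applies in particular to the weak and strong $r$-satisfiability discussed in \cite{Kul}, that is, to $\K=[r,1]$ and $\K=\{r\}$, for each fixed algebraic $r\in(0,1]$.

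Our proofs leave three questions open. The first is whether the dichotomy extends to discontinuous semialgebraic connectives. The second is what happens when arbitrary continuous semialgebraic connectives are added to a t-norm with an interval of idempotents, where Theorem \ref{lower} still applies but the proof of Lemma \ref{lin} does not. The third is whether the flat case stays in NP when $\K$ is part of the input, so that the number of logarithms in Lemma \ref{sign} is no longer fixed.

\begin{thebibliography}{99}
\bibitem{AM} Aglian\`o, P., Montagna, F.: Varieties of BL-algebras I: general properties. J. Pure Appl. Algebra 181 (2003)
\bibitem{Berk} Berkowitz, S.J.: On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett. 18 (1984)
\bibitem{BKZ} Butnariu, D., Klement, E.P., Zafrany, S.: On triangular norm-based propositional fuzzy logics. Fuzzy Sets and Systems 69 (1995)
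\bibitem{Castro} Castro, P.F.: Solving fuzzy satisfiability via mixed-integer non-linear programming. arXiv:2604.15992 (2026)
\bibitem{vdD2} van den Dries, L.: The field of reals with a predicate for the powers of two. Manuscripta Math. 54 (1985)
\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
\bibitem{EGHN} Esteva, F., Godo, L., H\'ajek, P., Navara, M.: Residuated fuzzy logics with an involutive negation. Arch. Math. Logic 39 (2000)
\bibitem{ESY} Etessami, K., Stewart, A., Yannakakis, M.: A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. ACM Trans. Comput. Theory 6 (2014)
\bibitem{GKB} Gehrke, M., Kreinovich, V., Bouchon-Meunier, B.: Propositional fuzzy logics: decidable for some (algebraic) operators, undecidable for more complicated ones. Int. J. Intell. Syst. 14 (1999)
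\bibitem{Hahnle} H\"ahnle, R.: Many-valued logic and mixed integer programming. Ann. Math. Artif. Intell. 12 (1994)
\bibitem{Hajek} H\'ajek, P.: Metamathematics of Fuzzy Logic. Kluwer (1998)
\bibitem{Han} Hanikov\'a, Z.: A note on the complexity of propositional tautologies of individual t-algebras. Neural Network World 12 (2002)
\bibitem{HS} Hanikov\'a, Z., Savick\'y, P.: Distinguishing standard SBL-algebras with involutive negations by propositional formulas. Math. Logic Quart. 54 (2008)
\bibitem{HK} Hirata-Kohno, N.: Formes lin\'eaires de logarithmes de points alg\'ebriques sur les groupes alg\'ebriques. Invent. Math. 104 (1991)
\bibitem{KMP} Klement, E.P., Mesiar, R., Pap, E.: Triangular Norms. Kluwer (2000)
\bibitem{Koiran} Koiran, P.: A weak version of the Blum, Shub, and Smale model. J. Comput. System Sci. 54 (1997)
\bibitem{Kul} Ku\l acka, A.: A tableau for set-satisfiability for extended fuzzy logic BL. arXiv preprint (2014)
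\bibitem{MM} Marchioni, E., Montagna, F.: Complexity and definability issues in \L$\Pi\frac12$. J. Logic Comput. 17 (2007)
\bibitem{MPP} Marker, D., Peterzil, Y., Pillay, A.: Additive reducts of real closed fields. J. Symbolic Logic 57 (1992)
\bibitem{Mati} Matiyasevich, Yu.V.: Hilbert's Tenth Problem. MIT Press (1993)
\bibitem{Mat} Matou\v{s}ek, J.: Intersection graphs of segments and $\ER$. arXiv:1406.2636 (2014)
\bibitem{MS} Miltzow, T., Schmiermann, R.F.: On classifying continuous constraint satisfaction problems. FOCS 2021; arXiv:2106.02397
\bibitem{Mnev} Mn\"ev, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Lecture Notes in Math. 1346. Springer (1988)
\bibitem{Mundici} Mundici, D.: Satisfiability in many-valued sentential logic is NP-complete. Theoret. Comput. Sci. 52 (1987)
\bibitem{PW} Philippon, P., Waldschmidt, M.: Formes lin\'eaires de logarithmes sur les groupes alg\'ebriques commutatifs. Illinois J. Math. 32 (1988)
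\bibitem{Serre} Serre, J.-P.: Algebraic Groups and Class Fields. Springer (1988)
\bibitem{Shor} Shor, P.W.: Stretchability of pseudolines is NP-hard. In: Applied Geometry and Discrete Mathematics. AMS (1991)
\bibitem{Wilkie} Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996)
\end{thebibliography}

\end{document}
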